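# On the number of change points reported for functional data with a single change in mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Mazumder test for a change in the mean of functional data by recomputing the principal components at every candidate split, and they segment the data by repeating the test. We ask how many change points this procedure reports when there is exactly one. The answer is governed by an explicit critical amplitude. Below it, one change point is reported and it is consistent. Above it, the first estimate is inconsistent and the recursion never recovers: with $N$ curves and threshold $\zeta_N$, it reports of the order of $\log(N/\zeta_N)$ change points, all of them false. Apart from boundedly many steps, they approach the true change geometrically from alternating sides. The reason is a symmetry of the bias of the split covariance estimator, which makes binary segmentation a coordinate ascent. We obtain the exact constant in the logarithmic law for one principal component, and for any number of components when the change is large. We also characterize the spectral normalizations for which the failure never occurs.

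## 1. Introduction

A sequence of curves is commonly segmented by testing for a change, cutting the sample at the estimated location, and repeating on the two pieces. This is the binary segmentation of Vostrikova (1981). For functional data, Berkes et al. (2009) based a cumulative sum (CUSUM) test on the leading eigenfunctions of the pooled sample covariance, and Aue et al. (2009) studied the associated estimator of the location. Aston and Kirch (2012) observed that the contamination of the pooled covariance by the change is useful, because it turns the leading eigenfunctions towards the change. Aue, Rice and Sönmez (2018) dated a change without dimension reduction. Consistent segmentation was established by Rice and Zhang (2022) for the norm of the functional CUSUM, and by Zhao and Feng (2026) for ridge statistics built on one global covariance estimate. In these consistency results the normalizing operator does not vary with the candidate split. For a self-normalized statistic, where it does vary, Zhao, Jiang and Shao (2022) showed that binary segmentation can lose its power when two changes are present.

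Banerjee and Mazumder (2015) center the curves separately on the two sides of each candidate split. Their covariance estimator is asymptotically unbiased at the true split and has a bias of rank one elsewhere. They state that the maximizer of the resulting CUSUM is consistent, and they use it recursively on temperature data.

To our knowledge, the output of this recursion has not been studied even for a single change. We show that the consistency statement fails on a nonempty open set of changes, for every admissible covariance. One would expect a misplaced cut to be corrected at a later step, at the cost of a few extra change points. Our main result is that this does not happen. For every sufficiently regular normalization by the split covariance, outside one critical amplitude, the procedure is either right at the first step or wrong at every step. It is the large changes that are mislocated.

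Section 2 describes the procedure and the assumptions. Section 3 derives the symmetry and states the results. Section 4 gives explicit examples and Section 5 discusses the scope of the results. The proofs are in the Appendix (Section 6).

## 2. Preliminaries and assumptions

We work in $L^2[0,1]$. The operator $z\mapsto\langle y,z\rangle x$ is written $x\otimes y$, and $x^{\otimes2}=x\otimes x$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The observations are

$$X_i=\begin{cases}\mu_1+Y_i,&1\le i\le k^*,\\ \mu_2+Y_i,&k^*<i\le N,\end{cases}\qquad k^*=[N\theta],\quad 0<\theta<1 .$$

We write $\Delta=\mu_1-\mu_2=A\delta$, with shape $\delta\ne0$ and amplitude $A>0$, neither depending on $N$. Put $\theta_-=\min\{\theta,1-\theta\}$ and $\theta_+=1-\theta_-$.

A *segment* is an integer interval $I=(s,e]\subset(0,N]$, of length $n=e-s$ and with sample mean $\bar X_I$. For $s<k<e$, the CUSUM and the split covariance are

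$$Z_I(k)=\frac1n\sum_{s<i\le k}(X_i-\bar X_I),$$

$$\widehat C_I(k)=\frac1n\Big[\sum_{s<i\le k}(X_i-\bar X_{(s,k]})^{\otimes2}+\sum_{k<i\le e}(X_i-\bar X_{(k,e]})^{\otimes2}\Big].$$

A *normalization* is a measurable map $\Gamma$ from covariance operators to bounded nonnegative operators. It defines

$$R_I(k)=n\big\langle Z_I(k),\Gamma(\widehat C_I(k))Z_I(k)\big\rangle,\qquad H_I=\frac1n\sum_{s<k<e}R_I(k).$$

The statistics of Banerjee and Mazumder correspond to

$$\Gamma_d(B)=\sum_{l\le d}\lambda_l(B)^{-1}v_l(B)^{\otimes2},$$

where $\lambda_l(B)$ and $v_l(B)$ are the leading eigenvalues and orthonormal eigenfunctions of $B$. Any fixed convention may be used for tied or zero eigenvalues.

The segmentation starts from $(0,N]$. A segment with $H_I>\zeta_N$ is cut at the smallest maximizer of $R_I$, and both pieces are treated in the same way. We denote by $\widehat m_N$ the total number of cuts and by $\widehat k_1$ the maximizer on the whole sample.

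### 2.1. Assumptions

**A1.** The $Y_i$ are independent and identically distributed, with mean zero, covariance operator $C$ and $E\|Y_1\|^4<\infty$.

**A2.** The leading eigenvalues of $C$ satisfy $\lambda_1>\dots>\lambda_d>\lambda_{d+1}$.

Let $(v_j)$ be a corresponding orthonormal basis of eigenfunctions, and write $\delta_j=\langle\delta,v_j\rangle$ and $\Delta_j=A\delta_j$. Sums over $j>d$ include the basis elements in the kernel of $C$.

**A3.** $\delta_d\ne0$.

**A4.** $\zeta_N/\log\log N\to\infty$ and $\zeta_N/N\to0$.

Assumption A4 removes ordinary false alarms, so the extra cuts found below are not errors of the first kind.

## 3. Methodology and main results

For $t\ge0$ put

$$B_t=C+t\,\delta^{\otimes2},\qquad Q(t)=\langle\delta,\Gamma(B_t)\delta\rangle .$$

Thus $Q(t)$ measures how visible the change is when the covariance carries a bias of size $t$.

**Definition 3.1.** The normalization is *regular* if $Q>0$ on $[0,\infty)$ and, for every $T$, there are $\epsilon,L>0$ such that $\|\Gamma(B)-\Gamma(B_t)\|\le L\|B-B_t\|_2$ whenever $0\le t\le T$ and $\|B-B_t\|_2\le\epsilon$.

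**Lemma 3.2.** *Under A2 and A3, $\Gamma_d$ is regular. Its function $Q$ is real analytic on $[0,\infty)$, with $Q(t)\le1/t$ and $Q'(0)=2\kappa(\delta)Q(0)$, where*

$$\kappa(\delta)=\frac1{M(\delta)}\sum_{l\le d<j}\frac{\delta_l^2\,\delta_j^2}{\lambda_l(\lambda_l-\lambda_j)}-\frac{M(\delta)}2,\qquad M(\delta)=\sum_{l\le d}\frac{\delta_l^2}{\lambda_l}.$$

We now choose coordinates for a cut. Say that $I=(s,e]$ *contains the change* if $s<k^*<e$. Its two *arms* are $(s,k^*]$ and $(k^*,e]$, and we put $\theta_I=(k^*-s)/n$. Suppose that the cut $k$ falls in an arm of length $a$, at distance $a'=|k-k^*|$ from the change, and that the other arm has length $b$. If $k=k^*$, either arm may be chosen. Define

$$p=\frac b{a+b},\qquad q=\frac{a'}{a'+b},\qquad w(p,q)=\frac{pq}{(1-p)(1-q)}=\frac{a'}a. \tag{3.1}$$

The change divides $I$ in the proportion $p:1-p$. After the cut, it divides the piece containing it in the proportion $q:1-q$.

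If every $X_i$ is replaced by its expectation, then $Z_I(k)$ and $\widehat C_I(k)$ become

$$\frac{(a-a')b}{n^2}\Delta=p(1-p)(1-w)\Delta\qquad\text{and}\qquad\frac{a'b}{n(a'+b)}\Delta^{\otimes2}=pq\,\Delta^{\otimes2}. \tag{3.2}$$

The coefficient $pq$ is the bias factor $\theta(1-\theta)f_\theta(u)$ in Theorem 3.1 of Banerjee and Mazumder (2015). The noise adds $C$ to the second expression. Hence $R_I(k)/n$ is close to $A^2\theta_I^2(1-\theta_I)^2\,\Psi(p,q)$, where

$$\Psi(p,q)=\{1-w(p,q)\}^2\,Q(A^2pq),\qquad 0<p<1,\quad 0\le q\le1-p. \tag{3.3}$$

**The function $\Psi$ is symmetric in the old proportion $p$ and the new proportion $q$.** To see why this matters, let

$$V(x)=\max\big\{\Psi(p,q):\ p\in\{x,1-x\},\ 0\le q\le1-p\big\}$$

be the best value available in a segment with $\theta_I=x$. The correct cut, $q=0$, always has value $Q(0)$. If a wrong cut $(p,q)$ beats it, then the wrong cut $(q,p)$ is available at the next step and beats it by the same margin.

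Put $\beta(t)=1-\{Q(0)/Q(t)\}^{1/2}$ and define the *critical amplitude* by

$$A_c^2=\inf_{t:\ Q(t)>Q(0)}\Big\{\frac t{\theta_-}+\frac t{\theta_+\beta(t)}\Big\},\qquad\inf\emptyset=\infty. \tag{3.4}$$

**Theorem 3.3.** *Assume A1 and A4, and let $\Gamma$ be regular.*

*(i) If $A<A_c$, then $P(\widehat m_N=1)\to1$ and $\widehat k_1-k^*=O_P(\sqrt{N\log\log N})$.*

*(ii) If $A>A_c$, there is $c_0>0$ such that the following holds with probability tending to one. Only segments containing the change are cut, and the successive cuts $\widehat k_1,\widehat k_2,\dots$ satisfy*

$$|\widehat k_1-k^*|\ge c_0N,\qquad\min_j|\widehat k_j-k^*|\ge c_0\zeta_N,\qquad c_0\le\frac{\widehat m_N}{\log(N/\zeta_N)}\le\frac1{c_0}.$$

**Remark 3.4.** Lowering the threshold can only add cuts. Comparison with $\zeta_N=\log N$ shows that, for $A>A_c$, any fixed critical value yields at least a constant multiple of $\log N$ cuts with probability tending to one.

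The next theorem describes where the false change points lie. Put

$$\mathcal P=\{p\in(0,\tfrac12):\Psi(p,p)=V(p)\ge V(\theta)\},\qquad\Lambda(p)=\log\frac{1-p}p .$$

**Theorem 3.5.** *Assume A1–A4, $\Gamma=\Gamma_d$ and $A>A_c$. Then $\mathcal P$ is finite and nonempty, and its elements solve*

$$A^2(1-p)(1-2p)\,Q'(A^2p^2)=2Q(A^2p^2). \tag{3.5}$$

*For every $\eta>0$ there is a constant $J_\eta$ such that, with probability tending to one,*

$$\min_{p\in\mathcal P}\Big|\frac{\widehat k_{j+1}-k^*}{\widehat k_j-k^*}+\frac p{1-p}\Big|\le\eta \tag{3.6}$$

*for all but at most $J_\eta$ indices $j<\widehat m_N$, and*

$$\frac1{\max_{\mathcal P}\Lambda}-\eta\le\frac{\widehat m_N}{\log(N/\zeta_N)}\le\frac1{\min_{\mathcal P}\Lambda}+\eta. \tag{3.7}$$

In two general situations the bounds coincide.

**Theorem 3.6.** *Assume A1–A4 and $\Gamma=\Gamma_d$.*

*(i) Let $d=1$. Then $A_c=\{\theta_+\kappa(\delta)\}^{-1/2}$ if $\kappa(\delta)>0$, and $A_c=\infty$ otherwise. For every $A>A_c$, equation (3.5) has exactly one root $p_A$ in $(0,\frac12)$.*

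*(ii) Let $d$ be arbitrary and $A_c<\infty$, and let $t_0$ be the smallest maximizer of $Q$. For all sufficiently large $A$, the set $\mathcal P$ is a single point $p_A$, and $Ap_A\to\sqrt{t_0}$ as $A\to\infty$.*

*For the amplitudes in either case,*

$$\frac{\widehat m_N}{\log(N/\zeta_N)}\xrightarrow{P}\frac1{\log\{(1-p_A)/p_A\}} .$$

For $d=1$ the limit does not depend on the location of the change, provided that $A>A_c$. For every $d$ it is asymptotic to $1/\log A$ as $A\to\infty$.

Finally we identify normalizations that are safe. Let $\phi_c(x)=1/\max\{x,c\}$ and $\Gamma_d^+(B)=\phi_{\lambda_d(B)}(B)$. This agrees with $\Gamma_d(B)$ on the leading $d$ eigenfunctions and gives the others weight $1/\lambda_d(B)$ instead of zero.

**Theorem 3.7.** *(i) Let $\phi:[0,\infty)\to(0,\infty)$ be Lipschitz. Then $\Gamma(B)=\phi(B)$ is regular. It has $A_c=\infty$ for all $C$, $\delta$ and $\theta$ if and only if $\phi$ is nonincreasing.*

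*(ii) Under A2, $\Gamma_d^+$ is regular and has $A_c=\infty$ for every $\delta\neq0$ and every $\theta$.*

**Remark 3.8.** The proof of Theorem 3.3(i) allows different regular normalizations for stopping and for locating. One may therefore keep the test statistic of Banerjee and Mazumder and use $\Gamma_d^+$ only to place the cut. Under A1–A4 this reports one consistent change point at every amplitude, with probability tending to one.

## 4. Examples

Take $\Gamma=\Gamma_d$ and assume A1–A4. By Lemma 3.2, $\beta(t)=\kappa(\delta)t+O(t^2)$. Letting $t\downarrow0$ in (3.4) gives

$$A_c^2\le\frac1{\theta_+\kappa(\delta)}\qquad\text{if }\kappa(\delta)>0. \tag{4.1}$$

Since $\kappa(\Delta)=A^2\kappa(\delta)$, the condition $\kappa(\Delta)>2$ implies $A>A_c$ for every $\theta$.

### 4.1. Every covariance is affected

For $\Delta=\sqrt{\lambda_d}\,(v_d+2v_{d+1})$,

$$\kappa(\Delta)=\frac{4\lambda_d}{\lambda_d-\lambda_{d+1}}-\frac12\ge\frac72 .$$

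By continuity, $\kappa>2$ on a neighborhood of this change. For Brownian errors and $d=3$ its norm is about $0.28$, half that of the linear drift in the simulations of Banerjee and Mazumder.

The neighborhood contains changes with $\Delta_l\ne0$ for all $l\le d$. For these, none of the leading $d$ eigenfunctions of any $B_t$ is orthogonal to $\Delta$. Indeed, such a function would be an eigenfunction of $C$ with eigenvalue at least $\lambda_d$, hence one of $\pm v_1,\dots,\pm v_d$. This non-orthogonality is the condition under which consistency is stated at the end of Section 3 of Banerjee and Mazumder (2015). It is therefore not sufficient.

### 4.2. Changes confined to a short part of the curve

Suppose that $\Delta$ vanishes outside $S\subset[0,1]$, and put $\sigma=\sum_{l\le d}\int_Sv_l^2$. By the Cauchy–Schwarz inequality, $\sum_{l\le d}\Delta_l^2\le\sigma\|\Delta\|^2$. Hence

$$\kappa(\Delta)\ge\|\Delta\|^2\Big(\frac{1-\sigma}{\lambda_1}-\frac\sigma{2\lambda_d}\Big).$$

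If $S$ has sufficiently small measure, every such change with $\Delta_d\neq0$ and $\|\Delta\|^2\ge3\lambda_1$ has $A>A_c$. For annual temperature curves, these are strong changes restricted to a short season.

### 4.3. A change for which no choice of $d$ works

For Brownian errors, $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. Take $\Delta_j^2=50(j-\frac12)^{3/4}\lambda_j$, which is summable. For $l\le d$, partial fractions give

$$e_l:=\sum_{j>d}\frac{\lambda_j}{\lambda_l-\lambda_j}=\frac{2l-1}4\sum_{|i-d|<l}\frac1i,\qquad\sum_{l\le d}e_l=\frac14\sum_{i=1}^{2d-1}\frac{d^2-(d-i)^2}i=\frac{d(2d-1)}4 .$$

Both $e_l$ and $\Delta_l^2/\lambda_l$ increase with $l$. Apply Chebyshev's sum inequality to the first term of $\kappa$ and Jensen's inequality to $M(\Delta)$. This gives

$$\kappa(\Delta)\ge25\big\{(d+\tfrac12)^{3/4}(d-\tfrac12)-d(d/2)^{3/4}\big\}.$$

The right side exceeds $2.07$ for $d=1$, and it is at least $25d^{7/4}(\frac34-2^{-3/4})>2$ for $d\ge2$. So this one change has $A>A_c$ for every fixed $d$ and every $\theta$.

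## 5. Discussions and conclusions

The split covariance loses its bias at the true change point. When the bias is what turns the principal components towards the change, the true split is at a disadvantage. The symmetry of (3.3) passes that disadvantage on to every later step. This concerns the location and the number of changes, and does not affect the validity of the test itself.

Independence enters the proofs only through the bound (6.1) below. The results therefore extend to stationary errors that satisfy it. We have not treated the amplitude $A=A_c$ or, for $\Gamma_d$, the hyperplane $\delta_d=0$. For $d\ge2$ and intermediate amplitudes we prove the bounds (3.7), but not the existence of a limit. All results are asymptotic, and we make no claim about the particular data sets analyzed by Banerjee and Mazumder.

## 6. Appendix

**Proof of Lemma 3.2.** By interlacing, $\lambda_{d+1}(B_t)\le\lambda_d\le\lambda_d(B_t)$. For $t>0$, the number $\lambda_d$ is not an eigenvalue of $B_t$. Indeed, if $B_tx=\lambda_dx$, the inner product with $v_d$ gives $t\delta_d\langle\delta,x\rangle=0$. Then $Cx=\lambda_dx$, so $x$ is a multiple of $v_d$ orthogonal to $\delta$, and $x=0$. Together with A2, this shows that $\lambda_d(B_t)>\lambda_{d+1}(B_t)$ for all $t\ge0$.

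For $B$ near a given $B_t$ we can therefore write

$$\Gamma_d(B)=\frac1{2\pi i}\oint z^{-1}(z-B)^{-1}\,dz,$$

with a fixed contour enclosing only the leading $d$ eigenvalues. This gives analyticity. The Lipschitz bound follows from the resolvent identity and the compactness of $[0,T]$.

If $Q(t)=0$, the leading $d$ eigenfunctions of $B_t$ are orthogonal to $\delta$. They are then eigenfunctions of $C$ with eigenvalues at least $\lambda_d$, so their span contains $v_d$. This contradicts A3. Next, with $x=\Gamma_d(B_t)\delta$,

$$tQ(t)^2=t\langle\delta,x\rangle^2\le\langle x,B_tx\rangle=Q(t).$$

Finally, $Q(0)=M(\delta)$, and by residues

$$Q'(0)=\frac1{2\pi i}\oint\frac1z\Big(\sum_j\frac{\delta_j^2}{z-\lambda_j}\Big)^2dz=-M(\delta)^2+2\sum_{l\le d<j}\frac{\delta_l^2\delta_j^2}{\lambda_l(\lambda_l-\lambda_j)}.\qquad\square$$

**A uniform bound on the noise.** Put $r_n=\{n\log\log(n+16)\}^{1/2}$ and $\varepsilon_n=r_n/n$. We use the bounded law of the iterated logarithm (Ledoux and Talagrand, 1991, Chapter 8): if $W_i$ are independent, identically distributed and centered in a separable Hilbert space, with $E\|W_1\|^2<\infty$, then $\sup_n\|W_1+\dots+W_n\|/r_n<\infty$ almost surely.

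Apply this to $Y_i$ and to $Y_i^{\otimes2}-C$, summing from $k^*$ to the left and to the right. A sum over any segment is a sum or difference of two such sums. Hence, for every $\epsilon>0$, there is $K_0$ independent of $N$ such that, with probability at least $1-\epsilon$,

$$\Big\|\sum_{i\in J}Y_i\Big\|+\Big\|\sum_{i\in J}(Y_i^{\otimes2}-C)\Big\|_2\le K_0r_m\quad\text{for all $m$ and all segments }J\subset(k^*-m,k^*+m]. \tag{6.1}$$

All further arguments are deterministic on this event, so they apply to segments chosen from the data. Constants in $O(\cdot)$ may depend on $K_0$ but not on $N$ or on the segment.

**Lemma 6.1.** *Let $\Gamma$ be regular, let (6.1) hold and fix $c\in(0,\frac12)$. There are $h,K,n_0>0$, with $h$ independent of $K_0$, such that the following holds for every segment $I$ of length $n\ge n_0$.*

*(a) If $I$ contains the change and $\theta_I\in[c,1-c]$, then $hn\le H_I\le n/h$. The coordinates of every maximizer of $R_I$ satisfy $\Psi(p,q)\ge V(\theta_I)-K\varepsilon_n$.*

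*(b) If $I\subset(k^*-m,k^*+m]$ with $m\le n/c$, and all but at most $r_n/c$ of its observations have the same mean, then $H_I\le K\log\log n$.*

*Proof.* Let $J\subset(k^*-m,k^*+m]$ be a segment, and put $S_J=\sum_{i\in J}Y_i$ and $\nu_i=EX_i-E\bar X_J$. Then

$$\sum_{J}(X_i-\bar X_J)^{\otimes2}=\sum_J\nu_i^{\otimes2}+\sum_J(\nu_i\otimes Y_i+Y_i\otimes\nu_i)+\sum_JY_i^{\otimes2}-\frac{S_J^{\otimes2}}{|J|}.$$

We estimate the terms in Hilbert–Schmidt norm. The $\nu_i$ are bounded and constant on each side of $k^*$, so the second sum is $O(r_m)$. The third is $|J|C+O(r_m)$.

The last term has norm $\|S_J\|^2/|J|$, which is $O(r_m)$ if $|J|\ge r_m$. If $|J|<r_m$, the operator inequality $S_J^{\otimes2}/|J|\le\sum_JY_i^{\otimes2}$ bounds this norm by $|J|\|C\|+K_0r_m=O(r_m)$.

In both (a) and (b) we may take $m\le n/c$. Therefore $Z_I(k)$ and $\widehat C_I(k)-C$ differ from their noise-free values by $O(\varepsilon_n)$, uniformly in $k$.

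In case (b) both noise-free values are $O(\varepsilon_n)$, by (3.2), or zero if $I$ does not contain the change. Regularity gives $R_I(k)=O(n\varepsilon_n^2)$, as required.

In case (a), regularity and (3.2) give

$$R_I(k)/n=\rho\big((k-s)/n\big)+O(\varepsilon_n),$$

where $\rho(u)=A^2\theta_I^2(1-\theta_I)^2\Psi(p,q)$ and $(p,q)$ are the coordinates (3.1) of the real cut $s+nu$. The two coefficients in (3.2) are $1$-Lipschitz in $u$, and $Q$ is Lipschitz on $[0,A^2/4]$. So $\rho$ is nonnegative, bounded and Lipschitz, uniformly in $I$.

Also $\rho(\theta_I)\ge A^2c^4Q(0)$. Thus $\int_0^1\rho$ is bounded above and away from zero, and $H_I/n=\int_0^1\rho+O(\varepsilon_n)$. Finally, $\max\rho=A^2\theta_I^2(1-\theta_I)^2V(\theta_I)$, and a maximizer of $R_I$ attains this maximum up to $O(\varepsilon_n)$. $\square$

**Lemma 6.2.** *$V(\theta)>Q(0)$ if and only if $A>A_c$.*

*Proof.* Put $t=A^2pq$. The inequality $\Psi(p,q)>Q(0)$ holds exactly when $0<w(p,q)<\beta(t)$. By (3.1), this is equivalent to

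$$\beta(t)>0\qquad\text{and}\qquad A^2>\frac tp+\frac t{(1-p)\beta(t)}.$$

Conversely, since $\beta<1$, every $t$ satisfying these two conditions gives an admissible $q=t/(A^2p)<1-p$. Again because $\beta<1$, the last expression in the display is minimized over $p\in\{\theta,1-\theta\}$ by $p=\theta_-$. $\square$

**Proof of Theorem 3.3.** It suffices to prove the assertions on the event (6.1) for all large $N$, with $c_0$ independent of $K_0$. Put $\theta_1=k^*/N$.

(i) Choose $A'\in(A,A_c)$ and put $\alpha=(A/A')^2$. By (3.4), the critical amplitude is either continuous in $\theta$ or identically infinite. So $A'$ is below the critical amplitude for $\theta_1$ when $N$ is large.

Let $p\in\{\theta_1,1-\theta_1\}$ and $w=w(p,q)$. Apply Lemma 6.2 with amplitude $A'$ at the point $(p,\alpha q)$. Since $w(p,\alpha q)\le\alpha w$, we obtain $(1-\alpha w)^2Q(A^2pq)\le Q(0)$. Hence

$$\Psi(p,q)\le Q(0)\Big(\frac{1-w}{1-\alpha w}\Big)^2\le Q(0)\{1-(1-\alpha)w\}.$$

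By Lemma 6.1(a) and A4, the whole sample is cut, and the cut has $\Psi\ge Q(0)-K\varepsilon_N$. It therefore has $w=O(\varepsilon_N)$, and $|\widehat k_1-k^*|\le Nw=O(r_N)$. Lemma 6.1(b), with $c$ small enough, applies to both pieces. By A4 neither is cut.

(ii) By Lemma 6.2 we may fix $v$ with $Q(0)<v<V(\theta)$. Let $\mathcal K=\{(p,q):\Psi(p,q)\ge v\}$.

On $\mathcal K$ we have $Q(A^2pq)\ge v$, so $pq$ is bounded away from zero. So is $1-w=(1-p-q)/\{(1-p)(1-q)\}$, because $Q$ is bounded on $[0,A^2/4]$. As $(1-p)(1-q)\ge pq$, there is $c\in(0,\theta_-)$ with

$$p\ge c,\qquad q\ge c,\qquad1-p-q\ge c\qquad\text{on }\mathcal K. \tag{6.2}$$

In particular, $\mathcal K$ is compact. Fix $h,K,n_0$ from Lemma 6.1 for this $c$.

Let $I_1=(0,N]$. Given a segment $I_j$ containing the change, let $n_j$ be its length, put $\theta_j=\theta_{I_j}$, and let $(p_j,q_j)$ be the coordinates of the smallest maximizer of $R_{I_j}$. If $I_j$ is cut and $(p_j,q_j)\in\mathcal K$, then one of its pieces, $I_{j+1}$, contains the change, and

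$$\frac{n_{j+1}}{n_j}=\frac{p_j}{1-q_j}\in[c,1-c],\qquad\theta_{j+1}\in\{q_j,1-q_j\}\subset[c,1-c]. \tag{6.3}$$

Moreover, by symmetry,

$$V(\theta_{j+1})=V(q_j)\ge\Psi(q_j,p_j)=\Psi(p_j,q_j). \tag{6.4}$$

We claim that, for large $N$, every segment in this chain satisfies

$$n_j\ge ch\zeta_N,\qquad\Psi(p_j,q_j)\ge V(\theta_1)-K\sum_{i\le j}\varepsilon_{n_i}\ge v. \tag{6.5}$$

Suppose that this holds for all indices below $j$. If $j=1$, the bound on $n_j$ follows from A4. Otherwise $I_{j-1}$ was cut, so

$$n_j\ge cn_{j-1}\ge chH_{I_{j-1}}>ch\zeta_N .$$

Thus $n_j\ge n_0$. Lemma 6.1(a), combined with (6.4) at index $j-1$ when $j>1$, gives the first inequality for $\Psi$ in (6.5).

By (6.3), $n_i\ge(1-c)^{i-j}n_j$ for $i\le j$. Since $\varepsilon_n=O(n^{-1/3})$,

$$\sum_{i\le j}\varepsilon_{n_i}=O(\zeta_N^{-1/3})\quad\text{uniformly in }j. \tag{6.6}$$

The function $V$ is continuous on $(0,1)$, so $V(\theta_1)\to V(\theta)>v$. This completes the induction.

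The other piece of a cut segment $I_j$ has constant mean and length at least $cn_j$, and it lies in $(k^*-n_j,k^*+n_j]$. By Lemma 6.1(b) and A4, it is not cut. Hence the cut segments are exactly $I_1,\dots,I_{\widehat m_N}$.

The last segment of the chain is not cut, so $ch\zeta_N\le n_{\widehat m_N+1}\le\zeta_N/h$. By (6.3),

$$\sum_{j\le\widehat m_N}\log\frac{1-q_j}{p_j}=\log\frac N{\zeta_N}+O(1). \tag{6.7}$$

Each summand lies in $[-\log(1-c),-\log c]$, which gives the bounds on $\widehat m_N$. Finally, $|\widehat k_j-k^*|=q_jn_{j+1}\ge c^2n_j$ gives the other two assertions. $\square$

**Proof of Theorem 3.5.** We keep the preceding notation. On $\mathcal K$ define the continuous function

$$D(p,q)=\{V(p)-\Psi(p,q)\}+\{V(q)-\Psi(q,p)\}\ge0,$$

and put $\mathcal Z=\{(p,q)\in\mathcal K:D(p,q)=0,\ \Psi(p,q)\ge V(\theta)\}$. This set contains every global maximizer of $\Psi$, so it is nonempty.

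At a point of $\mathcal Z$, each coordinate maximizes $\Psi$ when the other is held fixed. The point is interior by (6.2), so both partial derivatives vanish. With $\ell=Q'/Q$,

$$\frac1p\,\partial_q\log\Psi=A^2\ell(A^2pq)-\frac2{(1-q)(1-p-q)},$$

$$\frac1q\,\partial_p\log\Psi=A^2\ell(A^2pq)-\frac2{(1-p)(1-p-q)}.$$

These vanish together only if $p=q$ and (3.5) holds. Therefore $\mathcal Z=\{(p,p):p\in\mathcal P\}$. The difference of the two sides of (3.5) is analytic on $[0,\frac12]$ and nonzero at $p=\frac12$. So $\mathcal P$ is finite.

We have $V(p_j)=V(\theta_j)$ and $V(q_j)=V(\theta_{j+1})$. Lemma 6.1(a) then gives

$$D(p_j,q_j)\le V(\theta_{j+1})-V(\theta_j)+2K\varepsilon_{n_j}.$$

Summing and using (6.6), we find that for large $N$

$$\sum_{j\le\widehat m_N}D(p_j,q_j)\le\bar Q:=1+\max_{[0,A^2/4]}Q .$$

Fix $\eta'>0$. By compactness there is $\gamma>0$ such that every point of $\mathcal K$ with $D\le\gamma$ and $\Psi\ge V(\theta)-\gamma$ is within $\eta'$ of $\mathcal Z$. By (6.5) and (6.6), the second condition holds at every step when $N$ is large. Hence all but at most $\bar Q/\gamma$ of the points $(p_j,q_j)$ are within $\eta'$ of $\mathcal Z$. Inserting this in (6.7), with $\eta'$ small enough, proves (3.7).

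Now suppose that steps $j$ and $j+1$ are both within $\eta'$ of $\mathcal Z$. For small $\eta'$ we have $q_j<\frac12$ and $p_{j+1}<\frac12$. The first inequality says that the arm of $I_{j+1}$ bounded by $\widehat k_j$ is the shorter one. The second says that the next cut falls in the longer one. So the two cuts are on opposite sides of $k^*$, and (3.1) gives

$$\frac{\widehat k_{j+1}-k^*}{\widehat k_j-k^*}=-\frac{q_{j+1}}{1-q_{j+1}}.$$

This proves (3.6), with $J_\eta=2\bar Q/\gamma$. $\square$

**Proof of Theorem 3.6.** (i) Put $G=Q^{-1/2}$. We first show that

$$t>0\ \text{ and }\ G'(t)\le0\quad\Longrightarrow\quad G''(t)>0. \tag{6.8}$$

Let $\lambda>\lambda_1$ be the largest eigenvalue of $B_t$, and put $\sigma_r=\sum_j\delta_j^2(\lambda-\lambda_j)^{-r}$ and $y=\sigma_1/\sqrt{\sigma_2}$. The eigenfunction is proportional to $(\lambda-C)^{-1}\delta$, and $t\sigma_1=1$. Thus $Q=y^2/\lambda$ and $d\lambda/dt=y^2$. With dots denoting derivatives in $\lambda$,

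$$G'=y\sqrt\lambda\,\Big(\frac1{2\lambda}-\frac{\dot y}y\Big),\qquad G''=y^3\sqrt\lambda\,\Big(-\frac{\ddot y}y-\frac1{4\lambda^2}\Big).$$

Let $\xi$ take the value $(\lambda-\lambda_j)^{-1}$ with probability $\delta_j^2(\lambda-\lambda_j)^{-2}/\sigma_2$. Its mean is $\bar\xi=\sigma_3/\sigma_2$, and its harmonic mean is $\xi_0=\sigma_2/\sigma_1\le\bar\xi$. From $\dot\sigma_r=-r\sigma_{r+1}$ we get

$$\dot y/y=\bar\xi-\xi_0,\qquad-\ddot y/y=3\operatorname{Var}\xi .$$

Since $\xi\ge1/\lambda$,

$$\bar\xi-\xi_0\le\frac{\bar\xi(\bar\xi-\xi_0)}{\xi_0}=E\,\frac{(\xi-\bar\xi)^2}\xi\le\lambda\operatorname{Var}\xi .$$

So $G'\le0$ implies $\operatorname{Var}\xi\ge1/(2\lambda^2)$, and (6.8) follows.

By (6.8), $G'$ can cross zero only upwards. If $G'(t)<0$, then $G'$ is negative and increasing on $(0,t]$. Hence $G'\ge\min\{G'(0),0\}$ everywhere. Since $G'(0)=-\kappa(\delta)G(0)$,

$$\beta(t)=1-G(t)/G(0)\le t\max\{\kappa(\delta),0\}.$$

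Together with (3.4) and (4.1), this gives the formula for $A_c$.

The roots of (3.5) are the critical points of $p\mapsto\Psi(p,p)$. In the variable $t=A^2p^2\in(0,A^2/4)$ we have $\sqrt{\Psi(p,p)}=F(t)/G(t)$, where

$$F(t)=1-\frac{p^2}{(1-p)^2}=1-\sum_{r\ge2}(r-1)(t/A^2)^{r/2}.$$

Here $F>0$, $F'<0$ and $F''<0$. At a critical point $F'G=FG'$, so $G'<0$. Then (6.8) gives

$$(F/G)''=(F''G-FG'')/G^2<0 .$$

Every critical point is thus a strict local maximum, and there is at most one. There is one because $\mathcal P$ is nonempty.

(ii) Since $A_c<\infty$ and $Q(t)\le1/t$, the maximum of $Q$ is attained and $t_0>0$. As $A\to\infty$,

$$V(\theta)\ge\Psi\big(\theta,t_0/(A^2\theta)\big)\longrightarrow Q(t_0).$$

Let $p\in\mathcal P$ and $t=A^2p^2$. Then $t\le t_0$, since otherwise $q=t_0/(A^2p)<p$ would give $\Psi(p,q)>\Psi(p,p)$. Also $Q(t)\ge\Psi(p,p)\ge V(\theta)$. Because $t_0$ is the smallest maximizer, $t\to t_0$ uniformly over $\mathcal P$.

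The function $\ell=Q'/Q$ is analytic, is not identically zero, and vanishes at the maximizer $t_0$. It is therefore positive and strictly decreasing on some interval $(t_0-\epsilon,t_0)$. Equation (3.5) reads

$$\ell(t)=\frac2{(A-\sqrt t)(A-2\sqrt t)}.$$

For large $A$ the right side is positive and increasing on $(t_0-\epsilon,t_0]$, so there is at most one solution there. Hence $\mathcal P=\{p_A\}$ and $A^2p_A^2\to t_0$.

In both cases the limit follows from (3.7). $\square$

**Proof of Theorem 3.7.** (i) Let the covariance operators $B$ and $B'$ have orthonormal eigenbases $(e_i)$ and $(f_j)$, with eigenvalues $b_i$ and $b_j'$. Then

$$\langle e_i,\{\phi(B)-\phi(B')\}f_j\rangle=\{\phi(b_i)-\phi(b'_j)\}\langle e_i,f_j\rangle .$$

Squaring and summing gives $\|\phi(B)-\phi(B')\|_2\le\operatorname{Lip}(\phi)\|B-B'\|_2$. Since $\phi>0$, the normalization is regular.

Take $B=B_t$ and $B'=C$. The Hilbert–Schmidt inner product of $\phi(B)-\phi(B')$ with $B-B'$ is

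$$t\{Q(t)-Q(0)\}=\sum_{i,j}\{\phi(b_i)-\phi(b'_j)\}(b_i-b'_j)\langle e_i,f_j\rangle^2 .$$

If $\phi$ is nonincreasing, this is nonpositive, so $A_c=\infty$.

Otherwise there are $0<x<x'$ with $\phi(x)<\phi(x')$. Let $\delta$ be a unit eigenfunction of a covariance $C$ with eigenvalue $x$. Then $Q(t)=\phi(x+t)$, so $Q(x'-x)>Q(0)$ and $A_c<\infty$.

(ii) We have $\lambda_d(B_t)\ge\lambda_d>0$ and $|\lambda_d(B)-\lambda_d(B')|\le\|B-B'\|$. Also $\operatorname{Lip}(\phi_c)=c^{-2}$ and $\sup_x|\phi_c(x)-\phi_{c'}(x)|\le|1/c-1/c'|$. Regularity now follows from (i). Finally $\phi_{\lambda_d(B_t)}\le\phi_{\lambda_d}$, so (i) gives

$$Q(t)\le\langle\delta,\phi_{\lambda_d}(B_t)\delta\rangle\le\langle\delta,\phi_{\lambda_d}(C)\delta\rangle=Q(0).\qquad\square$$
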